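# Graph Distance Bounds for Implicit Learning of Frictional Contact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Violation-based losses for learning contact dynamics are justified by two properties: they are Lipschitz in the model parameters, and they bound the distance from a data point to the model's graph. The second property was verified for a frictionless point mass. We determine when the two can coexist for a convex polytope with learned vertices on a table. Without friction they always do. With Coulomb friction they do if and only if the face structure of the polytope is locally constant over the model class. In particular, no continuous loss bounds graph distance near a cube with free vertices, and arbitrarily small pose noise can keep every minimizer of the violation loss a fixed distance from the data. When the faces are fixed, the violation loss has quadratic growth exactly when penetration is penalized with a power of at most $4/3$, which excludes the customary square. Finally, we restore a guarantee for every class by flattening the shallow creases of the learned polytope. Expected squared graph distance is then bounded by the expected loss to the power $1/2$ for a squared penalty and $2/3$ for a linear one. Both exponents are sharp, and no Lipschitz loss improves on $2/3$. All upper bounds are uniform in the time step.

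**Keywords:** Implicit learning, contact dynamics, Coulomb friction, graph distance, error bounds

## 1 Introduction

A robot can learn the shape of an object by observing how it moves in contact. ContactNets (Pfrommer et al., 2020) and its successors (Bianchini et al., 2023; Gordon et al., 2025) do so by adjusting a polytope until the observed transitions nearly satisfy the laws of rigid contact. Bianchini et al. (2022) gave a two-part justification for such *violation losses*. They can be Lipschitz in the parameters uniformly in the time step, so they generalize. If they also have quadratic growth, they bound squared *graph distance*, the distance from an observed transition to the nearest one the model allows.

That work verifies quadratic growth for a frictionless point mass in one dimension. Jin et al. (2022) relate a similar loss to prediction error for strongly monotone complementarity problems, and Furuya et al. (2026) study approximation of maximally monotone operators in graph distance. Contact with Coulomb friction is not monotone, and we know of no graph distance bound that covers it. We therefore ask: **for which classes of frictional models can one loss have both properties?**

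The obstruction we find comes from familiar mechanics. The loads on a four-legged table jump when one leg is shortened (Higham, 2015). Sliding friction depends on how the load is distributed (Mason, 1986; Goyal et al., 1991), and simultaneous frictional impacts can have many outcomes (Halm and Posa, 2021). Our contribution is to show exactly when this sensitivity prevents a learning guarantee, and how much of the guarantee can be recovered.

### 1.1 Contributions and Outline

We give two analyses of the model introduced in Section 2. First, Section 3 classifies all compact classes of polytopes according to whether a continuous loss can bound graph distance. It finds the best exponent for the violation loss when a bound exists, and shows that the obstruction affects exact risk minimizers. Second, Section 4 introduces a post-processing step, *snapping*, which yields a bound for every class. With a linear penetration penalty, its exponent is optimal among Lipschitz losses.

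A spinning cube, introduced in Section 2.2, illustrates both analyses. Section 5 concludes, and the appendices contain the proofs.

## 2 Problem Formulation

We learn the body-frame vertices $\theta=(a_1,\dots,a_m)$ of a rigid body above a horizontal table. Let $\mathcal P\subset\mathbb R^{3m}$ be the open set on which the $a_i$ are the distinct vertices of a three-dimensional convex polytope. A data point is $z=(x,y)$. The input $x=(q,v)$ consists of a pose $q\in SE(3)$ and a body twist $v\in\mathbb R^6$, and the output $y=v'$ is the twist after a time step $\Delta t\in(0,1]$.

**Implicit model.** The next pose is $q'=q\exp(\Delta t\,v')$. It places vertex $i$ at $X_i=q'a_i$, at height $\phi_i$ above the table. Let $J_iv'$ be the world velocity of this vertex and $s_i\in\mathbb R^2$ its horizontal part. The implicit variables are impulses $f_i=(\beta_i,\lambda_i)\in\mathbb R^2\times\mathbb R$ in the cone
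$$\Lambda=\{f:\lambda_i\ge0,\ \|\beta_i\|\le\mu\lambda_i\text{ for all }i\},$$
where $\mu\ge0$ is the friction coefficient. We call $\lambda_i$ the *load* on vertex $i$. Given a positive definite inertia $M$ and a smooth non-contact force $k$, set
$$g^\theta=v+M^{-1}\Big(\Delta t\,k(q',v')+\sum_iJ_i^\top f_i\Big),$$
$$h^\theta=\sum_i\Big[\operatorname{neg}(\phi_i)^\alpha+\lambda_i\operatorname{pos}(\phi_i)+\big(\mu\lambda_i\|s_i\|+\beta_i\cdot s_i\big)\Big].\tag{1}$$
Here $\operatorname{pos}$ and $\operatorname{neg}$ are the positive and negative parts, and $\alpha\in[1,2]$. The three terms are nonnegative on $\Lambda$. They penalize penetration, force at a distance, and departure from maximal dissipation.

**Violation loss.** For $\epsilon>0$,
$$l^\theta(z)=\min_{f\in\Lambda}\ \|y-g^\theta\|^2+\frac1\epsilon h^\theta.\tag{2}$$
With $\alpha=2$, the penalties in (1) are those of Bianchini et al. (2023), with the complementarity term written as in Bianchini et al. (2022). We evaluate $J_i$ and $k$ at the end of the step, whereas Bianchini et al. (2023) evaluate them at its start. Our model is thus a fully implicit version of the scheme of Stewart and Trinkle (1996).

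**Graph distance.** The graph $G_\theta=\{z:l^\theta(z)=0\}$ is the set of transitions that obey the contact laws exactly. It may contain several outputs for one input. We write $d_\theta(z)=\operatorname{dist}(z,G_\theta)$ in the Euclidean norm, viewing poses as matrices.

### 2.1 Notation and Assumptions

The model class $\Theta\subset\mathcal P$ is compact. Upper bounds hold for data in any fixed compact set $\mathcal Z$, and all counterexamples use bounded data. For a data distribution $\mathcal D$, the *violation risk* and *graph risk* are
$$\mathcal L(\theta)=\mathbb E_{\mathcal D}\,l^\theta(z),\qquad \mathcal E(\theta)=\mathbb E_{\mathcal D}\,d_\theta(z)^2.$$
Positive constants $c,C$ may change from line to line. They may depend on $\Theta,\mathcal Z,M,k,\mu,\alpha,\epsilon$, and in a counterexample on the chosen polytope. They never depend on $\Delta t$. A *face* is a two-dimensional face, identified with its set of vertex labels.

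The first of the two desired properties always holds (see Appendix A.1).

**Lemma 1.** *On $\Theta\times\mathcal Z$, the minimum in (2) is attained, every minimizer satisfies $\|f\|\le C$, and $l^\theta(z)$ and $d_\theta(z)$ are at most $C$. The loss is $C$-Lipschitz in $(\theta,z)$.*

The second property is *quadratic growth*, $d_\theta^2\le C\,l^\theta$. Since $\theta$ is learned, $C$ must be uniform over $\Theta$.

### 2.2 Toy Problem

A cube lands flat, with its bottom corners $1,2,3,4$ at $(1,1)$, $(1,-1)$, $(-1,-1)$, $(-1,1)$. It ends the step spinning about the vertical line through $(\frac12,\frac12)$. The total load is $1$ and the center of pressure is the origin.

If corners 1 and 3 share the load, they slide in opposite directions and their friction impulses cancel. If corners 2 and 4 share it, the net friction impulse has magnitude $\mu/\sqrt5$. The graph of the exact cube contains both transitions.

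Now let corners 1 and 3 protrude by any $w>0$. The bottom face creases along their diagonal, so corners 2 and 4 can no longer touch together. The second transition is lost, although the parameters have moved by only $O(w)$.

## 3 Graph Distance Bounds

Without friction, the dynamics depend only on the total load and the center of pressure. The jump in the individual loads is then harmless.

**Theorem 2.** *If $\mu=0$, then $d_\theta(z)^2\le C\,l^\theta(z)$ on $\Theta\times\mathcal Z$.*

With friction, the outcome depends on the following property of the class.

**Definition 3.** *The class $\Theta$ has* fixed faces *if the set of faces is a locally constant function of $\theta\in\Theta$.*

Boxes parameterized by their side lengths have fixed faces. So does any class of *simplicial* polytopes, whose faces are all triangles. A small ball in $\mathbb R^{3m}$ has fixed faces exactly when its center is simplicial.

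### 3.1 Classes with Fixed Faces

**Theorem 4.** *Let $\mu>0$.*

*(a) If $\Theta$ has fixed faces, then on $\Theta\times\mathcal Z$,*
$$d_\theta(z)^2\le C\,l^\theta(z)^{\min\{1,\,4/(3\alpha)\}}.$$

*(b) For every $\theta\in\mathcal P$ and every $\Delta t$, there is a bounded sequence of data points along which $0<l^\theta\to0$ and $d_\theta^2\ge c\,(l^\theta)^{4/(3\alpha)}$.*

Thus a class with fixed faces has quadratic growth if and only if $\alpha\le4/3$. No smallness of $\mu$ or uniqueness of the forward dynamics is needed.

The threshold has a mechanical explanation. When a rocking body penetrates by $\delta$, its slip velocities can differ by order $\delta$ from those of any planar rigid motion. At sliding speed $t$, the misaligned friction impulses lose a fraction of order $\delta^2/t^2$ of their resultant. Returning to the graph requires either stopping the slide, at cost $t$, or restoring the impulse, at cost $\delta^2/t^2$. These costs balance at distance $\delta^{2/3}$, while the loss is only of order $\delta^\alpha$.

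### 3.2 Classes with Changing Faces

In every other frictional class, changing the loss does not help.

**Theorem 5.** *Let $\mu>0$, and suppose $\Theta$ does not have fixed faces. For every $\Delta t$ there are a data point $z_*$ and a sequence $\theta_j\in\Theta$ such that*
$$d_{\theta_j}(z_*)\ge c\qquad\text{and}\qquad L(\theta_j,z_*)\to0$$
*for every loss $L(\theta,z)$ that is continuous in $\theta$ and vanishes for $z\in G_\theta$.*

One might hope that training avoids these parameters. However, it can select them even with infinite data and a class confined to a tiny ball around the truth.

**Theorem 6.** *Let $\mu>0$, and let $\theta^*\in\mathcal P$ be non-simplicial. There is $c>0$ such that the following holds for all sufficiently small $\Delta t$ and every sufficiently small closed ball $\Theta$ centered at $\theta^*$.*

*There are three points of $G_{\theta^*}$ and a line in the table with this property. Draw one of the points uniformly, and rotate its recorded pose $q$ about the line by $\pm\sigma$, with an independent fair sign. For all sufficiently small $\sigma>0$,*
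$$\mathcal E(\theta^*)\le C\sigma^2,\qquad\text{but}\qquad \mathcal E(\theta)\ge c\quad\text{for every }\theta\in\arg\min_\Theta\mathcal L.$$

Theorems 2 and 4(a) are proved in Appendix C. The remaining statements are proved in Appendix D.

## 4 Generalization Bounds after Snapping

Theorem 5 shows that a shallow crease can remove transitions from the graph without the loss noticing. We therefore flatten shallow creases after training. Say that a pose *seats* a set $S$ of vertices if all heights are nonnegative and those in $S$ are zero.

**Lemma 7 (Snapping).** *There is $r_0>0$ such that, for every $\theta\in\Theta$ and $0<r\le r_0$, some $\theta_r\in\mathcal P$ with $\|\theta_r-\theta\|\le Cr$ has the following property. If a pose gives $\theta$ heights $\phi_i\ge-r$ for all $i$, then a pose within $Cr$ of it seats $\{i:\phi_i\le r\}$ for $\theta_r$. If $\Theta$ has fixed faces, one can take $\theta_r=\theta$.*

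Appendix B constructs $\theta_r$ by setting the creases of size $O(r)$ to zero and preserving the others. One snapped geometry serves all poses, and it does not depend on the data or on $\Delta t$. It may lie slightly outside $\Theta$.

**Theorem 8.** *For all $\theta\in\Theta$, $z\in\mathcal Z$ and $0<r\le r_0$,*
$$d_{\theta_r}(z)^2\le C\Big(r^2+\frac{l^\theta(z)}{r^\alpha}\Big).\tag{3}$$
*Consequently, if $\mathcal L(\theta)\le\bar L$ with $\bar L>0$, then the choice $r=\min\{r_0,\bar L^{1/(2+\alpha)}\}$ gives*
$$\mathcal E(\theta_r)\le C\,\bar L^{\,2/(2+\alpha)}.\tag{4}$$

The proof is in Appendix C. The radius $r$ can be chosen from the training loss.

**Corollary 9.** *Let $\hat{\mathcal L}$ be the mean loss on $n$ i.i.d. samples. With probability at least $1-\delta_0$, (4) holds for all $\theta\in\Theta$ with*
$$\bar L=\hat{\mathcal L}(\theta)+C\sqrt{\frac{1+\log(1/\delta_0)}n}.$$
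*If the data lie within $\sigma\le1$ of $G_{\theta^*}$ for some $\theta^*\in\Theta$, then every empirical minimizer has $\hat{\mathcal L}\le C\sigma$.*

**Proof.** For bounded losses that are Lipschitz in a bounded finite-dimensional parameter, $\sup_\theta(\mathcal L-\hat{\mathcal L})$ is at most the displayed square-root term with probability $1-\delta_0$ (Bianchini et al., 2022, Theorem 1). Lemma 1 verifies these hypotheses, and Theorem 8 then applies. Lipschitz continuity in $z$ gives $l^{\theta^*}\le C\sigma$. ∎

The exponent in (4) cannot be improved by any other small correction of the geometry, even one that knows $\mathcal D$.

**Theorem 10.** *Let $\mu>0$, and let $\theta^*$ be non-simplicial. There is a ball $\mathcal U$ around $\theta^*$ such that, for every $\Delta t$ and all small $w>0$, some geometry $\theta^w$ within $Cw$ of $\theta^*$ and some distribution satisfy*
$$\mathcal L(\theta^w)\le Cw^{2+\alpha},\qquad \inf_{\theta\in\mathcal U}\mathcal E(\theta)\ge c\,w^2.$$
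*Moreover, every loss $L$ that vanishes on the graphs and is $K$-Lipschitz in $\theta$ has $\mathbb E\,L(\theta^w,z)\le CKw^3$.*

Hence no Lipschitz loss achieves an exponent above $2/3$ in (4), and the violation loss with $\alpha=1$ attains it.

### 4.1 Bounds for Toy Problem

Table 1 lists the resulting exponents $\gamma$ in $\mathcal E\le C\mathcal L^\gamma$ for the cube. Both kinds of parameterization are used in practice (Gordon et al., 2025), and only friction separates them.

**Table 1:** Graph risk exponents near a cube.

| Setting | $\alpha=1$ | $\alpha=2$ |
|---|---|---|
| No friction, side lengths or free vertices | $1$ | $1$ |
| Friction, side lengths | $1$ | $2/3$ |
| Friction, free vertices | no bound | no bound |
| Friction, free vertices, snapped | $2/3$ | $1/2$ |

In the noisy experiment of Theorem 6 with $\alpha=1$, snapping lowers the graph risk of a minimizer from a constant to $O(\sigma^{2/3})$.

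## 5 Conclusion

For a frictional polytope on a table, a continuous loss can bound graph distance precisely when the model class has fixed faces. When the faces must be learned, snapping recovers a guarantee with a necessarily smaller exponent. In both cases, a linear penetration penalty gives a stronger bound than a squared one. Since that penalty does not involve the impulses, changing it leaves the inner optimization unchanged.

Our results concern one convex body with known inertia and friction under a fully implicit time step, and we have not optimized the constants. Articulated and multi-body systems are a natural next case. They need a new snapping argument, because ours relies on the planarity of a polytope's vertex–face incidence graph.

## Appendix A. Contact Law Derivations

### A.1 Removing the Time Step, and Proof of Lemma 1

We replace $z$ by $\zeta=(q',V,W)$. Here $V=(u,\omega)$ is $v'$ expressed as a world twist, so that $J_iv'=u+\omega\times X_i$. The wrench $W$ is $M(v'-v)-\Delta t\,k(q',v')$ expressed in the world frame, with torque taken about the origin.

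This change of variables is invertible: recover $v'$, then $q=q'\exp(-\Delta t\,v')$, then $v$. Both directions are smooth, jointly with $\Delta t\in[0,1]$, so they are uniformly Lipschitz on compact sets. In the new variables,
$$y-g^\theta=A(q')\Big(W-\sum_i(f_i,\,X_i\times f_i)\Big),\tag{5}$$
with $A$ smooth and invertible. The loss and the graph no longer depend on $\Delta t$.

A point with $W=0$ and the body high above the table lies on the graph of every geometry near $\Theta$. Hence graph distances are bounded, and nearest points lie in a fixed compact set. Graph distances in $z$ and in $\zeta$ therefore agree up to constant factors. We use $\zeta$ from now on.

Any $f$ that does at least as well as $f=0$ in (2) has a bounded residual (5). The vertical force component then bounds $\sum_i\lambda_i$, and hence $f$. So (2) is the minimum, over a fixed compact set, of a continuous objective that is uniformly Lipschitz in $(\theta,\zeta)$. This proves Lemma 1. ∎

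For later use, write $X_i=(b_i,\phi_i)$ with $b_i\in\mathbb R^2$, and let $\xi=(u_1,u_2,\omega_3)$ be the planar part of $V$. With $b^\perp$ denoting rotation by $90^\circ$,
$$s_i=T(b_i)\xi+\phi_i\,(\omega_2,-\omega_1),\qquad T(b)\xi=(u_1,u_2)+\omega_3b^\perp.\tag{6}$$
The wrench of impulses applied on the table splits into two parts. Its vertical force and horizontal torques encode $\sum_i\lambda_i(1,b_i)$, that is, the total load and the center of pressure. Its horizontal force and vertical torque are $\sum_iT(b_i)^\top\beta_i$.

### A.2 Restoring Coulomb's Law

**Lemma 11.** *There is $\rho_0>0$ with the following property. Let $f$ attain $l=l^\theta(z)$, where $(\theta,z)\in\Theta\times\mathcal Z$, and let $\delta=\max_i\operatorname{neg}(\phi_i)\le\rho\le\rho_0$. Suppose $(\tilde\theta,\tilde q)$ is within $\rho$ of $(\theta,q')$ and $\tilde q$ seats $S$ for $\tilde\theta$. Then*
$$d_{\tilde\theta}(z)^2\le C\Big(l+\delta^{4/3}+\rho^2+\Big(\sum_{i\notin S}\lambda_i\Big)^2\Big).$$

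**Proof.** Apply the impulses $f_i$, $i\in S$, at the new positions $(\tilde b_i,0)$, and discard the others. By (5), their wrench is within $C(\sqrt l+\rho+\sum_{i\notin S}\lambda_i)$ of $W$. Only maximal dissipation remains to be enforced, so we may assume $S\ne\emptyset$. All indices below range over $S$.

*Step 1: a perturbation inequality.* Let $D_i(s)=\mu\lambda_i\|s\|+\beta_i\cdot s\ge0$. For $s\ne0$ and any $s'$,
$$D_i(s)\le4D_i(s')+8\mu\lambda_i\frac{\|s-s'\|^2}{\|s\|}.\tag{7}$$
This is trivial if $\mu\lambda_i=0$, so normalize $\mu\lambda_i=1$. If $\|s-s'\|>\|s\|/2$, use $D_i(s)\le2\|s\|$. Otherwise $\|s\|\le2\|s'\|$, and the unit directions $e,e'$ of $s,s'$ satisfy $\|e-e'\|\le2\|s-s'\|/\|s\|$. Then (7) follows from
$$\frac{2D_i(s)}{\|s\|}=\|\beta_i+e\|^2+1-\|\beta_i\|^2\le\frac{4D_i(s')}{\|s'\|}+2\|e-e'\|^2.$$

*Step 2: a planar twist with small violation.* Put $T_i=T(\tilde b_i)$ and $t=\|\xi\|$. We find $\xi_1$ with
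$$\|\xi_1-\xi\|\le C(\delta^{2/3}+\rho),\qquad\Gamma:=\sum_iD_i(T_i\xi_1)\le C(l+\delta^{4/3}+\rho^2).\tag{8}$$
If $t\le\delta^{2/3}$, take $\xi_1=0$. Otherwise let $\hat s_i=T(b_i)\xi-\operatorname{neg}(\phi_i)(\omega_2,-\omega_1)$. By (6), $\|\hat s_i-s_i\|\le C\operatorname{pos}(\phi_i)$. Since $D_i$ is $2\mu\lambda_i$-Lipschitz, (1) gives $\sum_iD_i(\hat s_i)\le Cl$. Also $\|\hat s_i-T_i\xi\|\le C(\delta+\rho t)$.

Choose $j$ minimizing $\|T_j\xi\|$. The points $\tilde b_i$ are uniformly separated, and $(T_i-T_j)\xi=\omega_3(\tilde b_i-\tilde b_j)^\perp$. So $t\le C(\|T_i\xi\|+\|T_j\xi\|)$ for $i\ne j$, and hence $\|T_i\xi\|\ge ct$.

Form $\xi_1$ by adding $\hat s_j-T_j\xi$ to $(u_1,u_2)$. Then $T_j\xi_1=\hat s_j$. For $i\ne j$ we have $\|T_i\xi_1-\hat s_i\|\le C(\delta+\rho t)$. We also have $\|T_i\xi_1\|\ge ct/2$ for small $\rho_0$, because $\delta/t\le\delta^{1/3}$. Now (7) gives $\Gamma\le C(l+\delta^2/t+\rho^2t)$, which proves (8).

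*Step 3: an exact solution.* This step is the resolvent construction of Minty (1962), with the estimate of Carlier (2023). Let $\Psi(\xi')=\sum_i\mu\lambda_i\|T_i\xi'\|$ and $p=-\sum_iT_i^\top\beta_i$. Then $p\cdot\xi'\le\Psi(\xi')$ for all $\xi'$, and $\Gamma=\Psi(\xi_1)-p\cdot\xi_1$.

Let $\tilde\xi$ minimize $\Psi+\frac12\|\cdot-\xi_1-p\|^2$, and set $\tilde p=\xi_1+p-\tilde\xi\in\partial\Psi(\tilde\xi)$. The subdifferential sum and chain rules give $\tilde p=-\sum_iT_i^\top\tilde\beta_i$, where $\|\tilde\beta_i\|\le\mu\lambda_i$ and $\tilde\beta_i\cdot T_i\tilde\xi=-\mu\lambda_i\|T_i\tilde\xi\|$. Therefore
$$\|\tilde p-p\|^2=\|\xi_1-\tilde\xi\|^2=(\tilde p-p)\cdot\xi_1+(p-\tilde p)\cdot\tilde\xi\le\Gamma.$$
The pose $\tilde q$, the twist $V$ with its planar part replaced by $\tilde\xi$, and the wrench of the impulses $(\tilde\beta_i,\lambda_i)$ form a point of $G_{\tilde\theta}$. By (8), it lies within the claimed distance. ∎

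## Appendix B. Snapping Derivations

By compactness, it suffices to work with $\theta$ in a small neighborhood of a fixed $\theta^*\in\Theta$. A pose determines a *height function* $\pi$ on the body frame, which is affine with unit gradient. For small $r$, any affine function within $r$ of $\pi$ is a positive multiple of the height function of a pose within $Cr$. So it suffices to perturb $\pi$.

### B.1 Creases

For each face $F$ of $\theta^*$, choose Cartesian body coordinates $(b,\tau)\in\mathbb R^2\times\mathbb R$, where $\tau$ is the height above that face along its inward normal $n_F$. In this appendix, $(b_i,\tau_i)$ are the coordinates of $a_i$.

There is $\eta>0$ such that, for $\theta$ near $\theta^*$, every height function with all $\pi(a_i)\ge-\eta$ satisfies one of the following:

- **(I)** At most two vertices have height at most $\eta$.
- **(II)** For some $F$, the function $\pi$ is $\tau-\psi(b)$ times a factor in $[\frac12,1]$, where $\psi$ is affine with bounded coefficients. All vertices outside $F$ have height greater than $\eta$.

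Otherwise, take counterexamples with $\eta\to0$ and $\theta\to\theta^*$. A subsequence converges to the height function of a supporting plane through three vertices of $\theta^*$. This is the plane of a face, so (II) holds eventually.

The points $b_i$, $i\in F$, are the vertices of a convex polygon. The lower convex envelope $H$ of the points $(b_i,\tau_i)$ therefore interpolates them, and it is piecewise linear on some triangulation of the polygon. Let $\chi_e$ be the signed distance to the line through a diagonal $e$ of this triangulation. The three affine basis functions and the $|F|-3$ functions $\operatorname{pos}(\chi_e)$ are linearly independent, so they span the continuous piecewise linear functions on it. Thus
$$H=\text{affine}+\sum_e\kappa_e\operatorname{pos}(\chi_e),\qquad\kappa_e\ge0.\tag{9}$$
We call $\kappa_e$ the *crease* along $e$. For a fixed triangulation, it extends to a function that is linear in $(\tau_i)$ and smooth in $(b_i)$.

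All creases vanish if and only if $\theta$ has the same faces as $\theta^*$. Indeed, they vanish exactly when every $F$ is planar. In that case each $F$ is a face of $\theta$, and by (II) every face of $\theta$ lies in some $F$.

### B.2 Creases Can Be Adjusted Independently

Fix a triangulation of every face. We claim that $\theta\mapsto(\kappa_e)_e$ is a submersion at $\theta^*$. The proof is the planarity argument for the Legendre–Steinitz theorem (Borisov et al., 2010; Rastanawi et al., 2020).

Since $\tau_i=0$ on $F$ at $\theta^*$, we have $d\kappa_e=\sum_{i\in F}L_{ei}\,n_F\cdot da_i$. By (9), the rows $L_e$ belonging to one face are independent and annihilate affine functions of $b_i$. A dependence among the $d\kappa_e$ would therefore give numbers $\nu_{iF}$, not all zero, with
$$\sum_{i\in F}\nu_{iF}(1,b_i)=0\ \text{ for each }F,\qquad\sum_{F\ni i}\nu_{iF}\,n_F=0\ \text{ for each }i.$$
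Any three vertices of a face are affinely independent, and any three face normals at a vertex are linearly independent. So the support of $\nu$ is a subgraph of the vertex–face incidence graph with minimum degree at least four. This is impossible: that graph is planar and bipartite, so each of its nonempty subgraphs has average degree below four.

By the submersion theorem, any small prescribed change of the creases is realized by a change of $\theta$ at most $C$ times as large. There are finitely many triangulations, so $C$ is uniform.

### B.3 Adjusting the Pose

**Lemma 12.** *Let $S\subset F$ and $\lambda_i\ge0$. Suppose an affine $\psi$ satisfies $\tau_i-\psi(b_i)\ge-\rho$ on $F$ and $\tau_i-\psi(b_i)\le\rho$ on $S$. Then some solution of*
$$\max_{\tilde\psi\text{ affine}}\ \sum_{i\in S}\lambda_i\tilde\psi(b_i)\quad\text{subject to}\quad\tilde\psi(b_i)\le\tau_i\quad(i\in F)\tag{10}$$
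*lies within $C\rho$ of $\psi$.*

**Proof.** We use the following sensitivity theorem (Schrijver, 1986, Theorem 10.5). Suppose a linear program in $N$ variables has a finite optimum for two right-hand sides at sup-distance at most $\rho$. Then each solution for one is within $NB\rho$ of a solution for the other. Here $B$ bounds the entries of the inverses of all nonsingular square submatrices of the constraint matrix.

The function $\psi$ solves (10) when $\tau_i$ is replaced by $\psi(b_i)$ on $S$ and by $\max\{\tau_i,\psi(b_i)\}$ elsewhere. This changes the right-hand side by at most $\rho$. No three $b_i$ are collinear, so we may choose the origin and axes of the $b$-plane to make every minor of the matrix with rows $(1,b_i)$ nonzero at $\theta^*$. Then $B$ is uniform near $\theta^*$. ∎

### B.4 Proof of Lemma 7

Let $K$ be a constant fixed below. Using B.2, choose $\theta_r$ within $Cr$ of $\theta$ so that each crease of size at most $Kr$ becomes zero and the others are unchanged. If $\Theta$ has fixed faces, all creases already vanish, and we take $\theta_r=\theta$.

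Let $r\le r_0<\eta$, let $\pi$ give $\theta$ heights at least $-r$, and let $S=\{i:\pi(a_i)\le r\}$.

In case (I), at most two vertices have height at most $\eta$. An affine correction of size $Cr$ makes their heights for $\theta_r$ zero if they are in $S$, and equal to their old positive heights otherwise. The remaining heights are at least $\eta-Cr>0$.

In case (II), $S\subset F$. The function $H-\psi$ is at least $-2r$ on the polygon and at most $2r$ at the points of $S$. Suppose a diagonal $e$ strictly separates $i,j\in S$, with $\chi_e(b_i)>0$. Let $b=tb_i+(1-t)b_j$ be the crossing point. By (9),
$$4r\ge tH(b_i)+(1-t)H(b_j)-H(b)\ge\kappa_e\,t\,\chi_e(b_i)\ge c\,\kappa_e,\tag{11}$$
where $c$ depends only on $\theta^*$. Take $K=4/c$. Then every such crease vanishes in $\theta_r$.

Thus $S$ lies in a closed side of each surviving crease. In the expansion (9) for $\theta_r$, replace each surviving $\operatorname{pos}(\chi_e)$ by $\chi_e$ or $0$, according to that side. This gives an affine function that is feasible in (10) and tight on $S$.

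Apply Lemma 12 to $\theta_r$, with $\rho=Cr$ and all $\lambda_i=1$. It gives a solution $\tilde\psi$ within $Cr$ of $\psi$, which must also be tight on $S$. The vertices outside $F$ keep positive height, so $\tau-\tilde\psi(b)$ defines the required pose. ∎

## Appendix C. Proofs of the Upper Bounds

Let $f$ attain $l=l^\theta(z)$, and let $\delta=\max_i\operatorname{neg}(\phi_i)$. For $S=\{i:\phi_i\le r\}$, (1) gives
$$\delta^\alpha\le\epsilon l,\qquad\sum_{i\notin S}\lambda_i\le\epsilon l/r.\tag{12}$$
We take $r_0\le1$ small enough that Lemma 11 applies with $\rho=Cr$.

**Proof of Theorem 4(a).** Set $r=\sqrt{\epsilon l}$. The claim is immediate if $r=0$, and follows from the boundedness of $d_\theta$ if $r>r_0$. Otherwise, since $\alpha\le2$, (12) gives $\delta\le r$ and $\sum_{i\notin S}\lambda_i\le r$. Lemmas 7 and 11, with $\theta_r=\theta$, yield
$$d_\theta^2\le C(l+\delta^{4/3})\le C\big(l+l^{4/(3\alpha)}\big).$$
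The loss is bounded, so the claim follows. ∎

**Proof of Theorem 2.** Use the same $r$, and again assume $0<r\le r_0$. Without friction the graph places no restriction on $V$, and the wrench depends only on the pose and on $\sum_i\lambda_i(1,a_i)$. Discard the loads outside $S$, at cost $Cr$.

In case (I), seat $S$ for $\theta$ itself, as in B.4. In case (II), take $\tilde\psi$ from Lemma 12 and use the pose that it defines. Linear programming duality gives loads $\tilde\lambda_i\ge0$, supported on the tight constraints, with $\sum_i\tilde\lambda_i(1,b_i)=\sum_S\lambda_i(1,b_i)$. The remaining coordinate satisfies
$$\sum_i\tilde\lambda_i\tau_i=\sum_i\tilde\lambda_i\tilde\psi(b_i)=\sum_S\lambda_i\tilde\psi(b_i)=\sum_S\lambda_i\tau_i+O(r).$$
In both cases we obtain a graph point within $Cr$. ∎

**Proof of Theorem 8.** If $\delta>r$, then $l/r^\alpha\ge1/\epsilon$, and (3) holds by boundedness. Otherwise apply Lemmas 7 and 11. The loads are bounded, so (12) gives $(\sum_{i\notin S}\lambda_i)^2\le Cl/r\le Cl/r^\alpha$. Also $l\le l/r^\alpha$. Finally, the weighted arithmetic–geometric mean inequality gives
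$$\delta^{4/3}\le\delta^{\frac{2\alpha}{2+\alpha}}=(r^2)^{\frac\alpha{2+\alpha}}\Big(\frac{\delta^\alpha}{r^\alpha}\Big)^{\frac2{2+\alpha}}\le r^2+\frac{\epsilon l}{r^\alpha}.$$
This proves (3). Taking expectations proves (4) when $r=\bar L^{1/(2+\alpha)}$. In the remaining case, (4) holds by boundedness. ∎

## Appendix D. Proofs of the Lower Bounds

Throughout this appendix, $\mu>0$.

### D.1 Proof of Theorem 4(b)

Start from a pose in which only one edge touches the table, with endpoints $X_1=0$ and $X_2$ on the positive first axis. Rotate about the second axis until $\phi_2=-\delta$. Let $t=\delta^{2/3}$, $\omega=(0,1,0)$ and $u=(\delta/2,t,0)$. By (6),
$$s_1=(\delta/2,t),\qquad s_2=(-\delta/2,t).$$
Let $W$ be the wrench of the impulses $\lambda_i=1$, $\beta_i=-\mu s_i/\|s_i\|$, for $i=1,2$. For small $\delta$, this data point has $l^\theta\le\delta^\alpha/\epsilon$.

Suppose a graph point lies at distance $\rho$, and put $\Delta=\rho+\delta$. We show that $\Delta\ge ct$, so we may assume $\Delta/t$ is small. Then only vertices 1 and 2 can be loaded at the graph point, and their slips are nonzero.

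Denote the impulses there by $\tilde f_i$. Comparing torques shows that the second and third components of $\tilde f_2$ and $f_2$ agree up to $O(\Delta)$. Comparing forces gives the same for $\tilde f_1$ and $f_1$. It also shows that the first components of $\tilde f_1$ and $\tilde f_2$ sum to $O(\Delta)$. In particular $\tilde\lambda_i=1+O(\Delta)$, so both vertices touch.

The edge is now horizontal and within $O(\Delta)$ of the first axis. By (6), the two slips have equal components along it. The friction impulses therefore have components of the same sign along the edge. Their sum is $O(\Delta)$, so each is $O(\Delta)$.

Since $\|\tilde\beta_i\|=\mu\tilde\lambda_i$, the second component of $\tilde\beta_i$ has magnitude $\mu+O(\Delta)$. The second component of $\beta_i$ has magnitude
$$\frac{\mu t}{\sqrt{t^2+\delta^2/4}}\le\mu\Big(1-\frac{\delta^2}{10t^2}\Big)=\mu\Big(1-\frac t{10}\Big).$$
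Hence $\Delta\ge ct$. As $\delta=o(t)$, we get $d_\theta^2\ge c\,\delta^{4/3}\ge c\,(l^\theta)^{4/(3\alpha)}$. In particular $l^\theta>0$. ∎

### D.2 A Transition That a Crease Removes

Let $F$ be a face of $\theta^*$ with a diagonal $13$, and let $2,4\in F$ lie strictly on opposite sides of it. Let the pose $q^*$ lay $F$ on the table, at positions $b_i$. Let $V^*$ be a unit spin about the vertical line through a point $o$ distinct from all $b_i$. For $i\in F$, let $W_i$ be the wrench of the impulse $(-\mu s_i/\|s_i\|,1)$ at vertex $i$.

We can choose $o$ so that $W_1,\dots,W_4$ are linearly independent. Any dependence must be a multiple of the affine dependence $(c_i)$ of $b_1,\dots,b_4$, in which no coefficient vanishes. The horizontal forces would then require
$$\sum_{i=1}^4c_i\frac{b_i-o}{\|b_i-o\|}=0.$$
As $o\to b_1$ from two opposite directions, this sum has limits that are $2|c_1|$ apart. So it is nonzero for some $o$.

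Write the crossing point of the segments $13$ and $24$ as $tb_2+(1-t)b_4$. For a total load $\bar\lambda>0$, define the following points of $G_{\theta^*}$:
$$\zeta_i=(q^*,V^*,\bar\lambda W_i)\quad(i=1,2,3),\qquad\zeta_*=\big(q^*,V^*,\bar\lambda(tW_2+(1-t)W_4)\big).$$

For $j,j'\in F$ strictly on opposite sides of $13$, consider the determinant with rows $(1,X_i)$, $i\in\{1,3,j,j'\}$. It does not depend on the pose. Expanding along the column of heights, with a suitable overall sign, gives
$$E_{jj'}(\theta)=A_j\phi_j+A_{j'}\phi_{j'}-A_1\phi_1-A_3\phi_3.\tag{13}$$
The coefficients are twice the areas of horizontal triangles. They lie in a fixed interval $[c,C]$ for geometries near $\theta^*$ and poses near $q^*$. The value $E_{jj'}$ is positive exactly when the segment $jj'$ passes above the segment $13$. Call $\theta$ *creased* if all $E_{jj'}(\theta)$ are positive.

**Lemma 13.** *For each $\bar\lambda$ there is $\eta_0>0$ such that the following hold whenever $\|\theta-\theta^*\|\le\eta_0$.*

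*(i) If $\|\zeta-\zeta_i\|\le\eta_0$ and $f$ has objective value at most $\eta_0$ in (2), then $\lambda_i\ge\bar\lambda/2$.*

*(ii) If $\theta$ is creased and $\|\zeta-\zeta_*\|\le\eta_0$, then $d_\theta(\zeta)\ge\eta_0$.*

**Proof.** Suppose a claim fails along a sequence $\eta_0\to0$. For (ii), replace the data points by their nearest graph points, with exact impulses. In either case the impulses are bounded, so a subsequence converges to an exact solution for $\theta^*$ at $\zeta_i$ or $\zeta_*$. The limiting loads lie on $F$ and produce the wrench $\sum_F\lambda_jW_j$.

In (i), the center of pressure is the extreme point $b_i$. This forces the limiting load $\lambda_i$ to be $\bar\lambda$, a contradiction.

In (ii), (13) shows that a creased body near $q^*$ cannot touch on both sides of $13$ without penetrating. So the limiting loads lie in one closed side. Their center of pressure is on the diagonal, so only vertices 1 and 3 are loaded. This contradicts the independence of $W_1,\dots,W_4$. ∎

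### D.3 Proof of Theorem 5

There are $\theta^*\in\Theta$ and a sequence in $\Theta$ converging to it whose faces differ from those of $\theta^*$. By B.1, each member has a positive crease. Pass to a subsequence on which its face $F$ and diagonal are the same, and label the diagonal $13$.

The envelope $H$ is linear along this diagonal. By the last two inequalities in (11), every segment between vertices on opposite sides passes strictly above it. So these geometries are creased, and Lemma 13(ii), with $\bar\lambda=1$, keeps $\zeta_*$ a fixed distance from their graphs. Since $\zeta_*\in G_{\theta^*}$, continuity gives $L\to0$. ∎

### D.4 Proof of Theorem 6

Use D.2 with $1,2,3$ consecutive on a non-triangular face $F$. The three clean points are $\zeta_1,\zeta_3,\zeta_*$, and the noise axis is the line through $b_2$ and $b_4$. Rotating $q$ rotates $q'$ in the same way. It changes $V$ by $O(\sigma)$ and $W$ by $O((\bar\lambda+\Delta t)\sigma)$. Hence $\mathcal E(\theta^*)\le C\sigma^2$.

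We choose parameters in the following order.

1. Fix a small $\eta>0$, depending only on $\theta^*$.
2. If $\alpha<2$, take $\bar\lambda=12$. If $\alpha=2$, take $\bar\lambda$ and $\Delta t$ small in terms of $\eta$.
3. Take the radius $\rho$ of $\Theta$ small.
4. Take $\sigma$ small.

For a geometry $\theta$ in the pose $q^*$, let $\phi_i$ be the height of vertex $i$ and $\chi_i$ its signed horizontal distance from the axis. The noisy heights are $\phi_i^\pm=\phi_i\cos\sigma\pm\chi_i\sin\sigma$. They differ by $\Delta_i(\theta)=2|\chi_i|\sin\sigma$. For $i=1,3$, this is between $c\sigma$ and $C\sigma$.

*A comparison geometry.* Starting from $\theta^*$, lower vertices 1 and 3 by $|\chi_i|\tan\sigma$, and raise the other vertices of $F$ by $|\chi_i|\tan\sigma$. Vertices 2 and 4 do not move. For small $\sigma$, the result $\theta^\circ$ lies in $\Theta$.

Use the clean loads, with friction opposite to the current slips. No loaded vertex has positive height, and the residual (5) is $O((\bar\lambda+\Delta t)\sigma)$. Only vertices 1 and 3 penetrate, each by $\Delta_i(\theta^*)$ for one sign of the noise. Therefore
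$$\epsilon\mathcal L(\theta^\circ)\le\frac12\sum_{i=1,3}\Delta_i(\theta^*)^\alpha+C(\bar\lambda+\Delta t)^2\sigma^2.\tag{14}$$

*Any minimizer.* Let $\theta$ minimize $\mathcal L$ on $\Theta$. By (14), its loss tends to zero with $\sigma$ at all six noisy points, so Lemma 13(i) applies. Each point has probability $1/6$. With $P_i=\operatorname{pos}(\max_\pm\phi_i^\pm)$, this gives
$$\epsilon\mathcal L(\theta)\ge\frac12\sum_{i,\pm}\operatorname{neg}(\phi_i^\pm)^\alpha+\frac{\bar\lambda}{12}(P_1+P_3).$$
For $i=1,3$, convexity gives
$$\sum_\pm\operatorname{neg}(\phi_i^\pm)^\alpha\ge\operatorname{pos}(\Delta_i-P_i)^\alpha\ge\Delta_i^\alpha-\alpha\Delta_i^{\alpha-1}P_i.$$
Here $\alpha\Delta_i^{\alpha-1}\le\bar\lambda/12$, by the choice of $\bar\lambda$ if $\alpha=1$ and for small $\sigma$ otherwise. Also $|\Delta_i(\theta)^\alpha-\Delta_i(\theta^*)^\alpha|\le C\rho\sigma^\alpha$. Comparing with (14),
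$$\frac{\bar\lambda}{24}(P_1+P_3)+\frac12\sum_{i\ne1,3}\sum_\pm\operatorname{neg}(\phi_i^\pm)^\alpha\le C\rho\sigma^\alpha+C(\bar\lambda+\Delta t)^2\sigma^2\le\eta\sigma^\alpha.$$
For small $\sigma$, this implies $P_1,P_3\le2\eta\sigma$. Averaging the two noisy heights now gives
$$\phi_i\cos\sigma\le P_i-\Delta_i/2\le-c\sigma\quad(i=1,3),\qquad\phi_i\cos\sigma\ge-(2\eta)^{1/\alpha}\sigma\quad(i\ne1,3).$$
For small $\eta$, (13) shows that $\theta$ is creased. The noisy copies of $\zeta_*$ have total probability $1/3$, so Lemma 13(ii) gives $\mathcal E(\theta)\ge c$. ∎

### D.5 Proof of Theorem 10

Again take $1,2,3$ consecutive on a non-triangular face $F$. Set $\bar\lambda=1$ and $F'=F\setminus\{1,2,3\}$, and let $\mathcal U$ be a small ball on which Lemma 13 holds. Obtain $\theta^w$ from $\theta^*$ by raising the vertices of $F'$ by $w$ in the pose $q^*$. We use two further data points.

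- The point $\zeta_0$ has $V=W=0$. Its pose is $q^*$ rotated about the line $13$ by the angle $c_1w$, in the direction that lowers $F'$. The constant $c_1$ is small enough that $\theta^w$ does not penetrate.
- The point $\zeta_*^w$ is $\zeta_*$ with its pose lowered by $w$, and with $V$ and $W$ unchanged.

Give $\zeta_*^w$ probability $w^2$, and divide the rest equally among $\zeta_0,\dots,\zeta_3$.

*Loss.* The points $\zeta_0,\dots,\zeta_3$ lie on $G_{\theta^w}$. At $\zeta_*^w$, use the impulses that define $\zeta_*$. The slips are unchanged, no loaded vertex has positive height, three vertices penetrate by $w$, and the residual is $O(w)$. Hence $\mathcal L(\theta^w)\le Cw^{2+\alpha}$.

Moreover, $\zeta_*^w$ lies on the graph of $\theta^*$ translated upward by $w$, and that geometry is within $Cw$ of $\theta^w$. So every $K$-Lipschitz loss that vanishes on the graphs has expectation at most $CKw^3$ at $\theta^w$.

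*Graph risk.* Let $\theta\in\mathcal U$, and let $\eta$ be a small constant. If $d_\theta(\zeta_i)>\eta w$ for some $i\in\{0,1,2,3\}$, then $\mathcal E(\theta)\ge cw^2$.

Otherwise, Lemma 13(i) shows that each of the vertices $1,2,3$ touches the table in some pose within $C\eta w$ of $q^*$. So their heights in the pose $q^*$ satisfy $|\phi_i|\le C\eta w$. In the pose of $\zeta_0$, no vertex penetrates by more than $C\eta w$. That rotation lowers each $j\in F'$ by at least a constant times $w$, so $\phi_j\ge cw$ in the pose $q^*$.

For small $\eta$, (13) shows that $\theta$ is creased. Lemma 13(ii) gives $d_\theta(\zeta_*^w)\ge\eta_0$, and again $\mathcal E(\theta)\ge cw^2$. ∎
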